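# How Often and How Far Can the Weight Norm of a Linear Network Turn Back?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Sun and Zhang proved that, under spherically symmetric data, gradient flow on the logistic loss makes the weight norm of a deep linear network descend and then ascend. We determine what remains of this pattern when the data have an arbitrary covariance, as for $\mathcal N(0,\Sigma)$. The pattern holds for all targets and initializations if and only if the condition number of $\Sigma$ is at most an explicit threshold. This threshold is independent of depth, always exceeds 11, and is numerically about 20 for Gaussian data. For large condition numbers the norm can turn $2d-1$ times in dimension $d$, but the size of the turns is limited regardless of conditioning. In logistic regression, all descents of $\|w\|^2$ together amount to at most $\|w(0)\|^2$, and this is sharp. At depth $N$, the largest factor by which the norm can fall after doubling is $\Theta(\sqrt N)$.

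## 1 Introduction

**The descending-ascending pattern.** Lin, Sun and Zhang [1] analyzed the entire gradient flow of a balanced deep linear classifier on spherically symmetric data. They showed that the weight norm turns at most once, from descending to ascending. The turning time separates their two phases of convergence, and the resulting floor on the norm gives their linear rate. Their proof uses an exact formula for the rotation of the weights, which fails as soon as the covariance is anisotropic. We ask whether the pattern fails with it. If it does, how often and how far can the norm turn back?

**Weight norm: final-phase analysis.** On finite data, the norm of a homogeneous network increases once the loss is small enough [2, 3]. For one-layer models with Gaussian inputs, the late-time growth of the norm is studied in [4, 5]. These results do not constrain earlier turns.

**Weight norm: convex analysis.** Gradient flows of convex functions are self-contracted [6]. For logistic regression this gives $\|w(t_2)\|\le\|w(t_1)\|+2\|w(t_3)\|$ whenever $t_1\le t_2\le t_3$. This inequality bounds neither the number of descents nor their sum, and the loss of a deep network is not convex.

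### 1.1 Our Contributions

We study linear images of spherically symmetric distributions. Let $\kappa$ be the condition number of the covariance.

- **Exact threshold.** The pattern holds for all targets and initializations exactly when $\kappa\le\kappa^*$. The threshold $\kappa^*>11$ is explicit and is the same at every depth (Theorem 2).
- **Number of turns.** The norm can turn $2d-1$ times at every depth. For Gaussian data with fixed $\kappa$ and depth, the number of turns is bounded independently of $d$ (Theorem 3).
- **Size of turns.** For logistic regression we find the sharp bound on the total descent (Theorem 1). At depth $N$ we prove
$$\|w(t_2)\|^2\le\|w(t_1)\|^2+5N\|w(t_3)\|^2\qquad(t_1\le t_2\le t_3),$$
and the coefficient cannot be smaller than $N$ (Theorem 4). Neither bound involves $\kappa$ or $d$.

### 1.2 Additional Related Work

**Non-isotropic and non-monotone dynamics.** Watanabe et al. [7] follow the weights of linear networks under a spiked covariance. Gusev et al. [8] find non-monotone accuracy in deep linear networks with square loss. To our knowledge, the turns of the norm under the logistic loss have been determined only in the case $\kappa=1$ of [1].

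**Tools from earlier work.** The end-to-end flow is due to Arora et al. [9]. Rewriting it as a time-changed mirror flow follows Azulay et al. [10]. The decomposition of the loss into a radial and a linear term appears, for spherical data, in Meng et al. [11]. The coordinatewise comparison with a ridge problem in Lemma 4 is in the spirit of Ali et al. [12].

## 2 Preliminaries

Inputs $x\in\mathbb R^d$, $d\ge2$, have labels $y(x)=\operatorname{sgn}(v^\top x)$. The population loss is $L(w)=\mathbb E\ln(1+e^{-y(x)w^\top x})$.

An $N$-layer linear network represents $w=(W_N\cdots W_1)^\top$. We assume balanced initialization, $W_{j+1}^\top W_{j+1}=W_jW_j^\top$. By [9], gradient flow on the layers then gives
$$\frac{dw}{dt}=-\|w\|^{2-2/N}\Big(I+(N-1)\frac{ww^\top}{\|w\|^2}\Big)\nabla L(w).\tag{1}$$
The case $N=1$ is logistic regression. For $N\ge2$ we take $w(0)\ne0$. Since $\nabla L$ is bounded, the flow then never reaches $0$.

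**Notation.** Put $r=\|w\|$, $b=r^{1/N}$ and $a=w/b^{N-1}$, so that $\|a\|=b$. A subscript $j$ on a scalar such as $r_j$ denotes its value at time $t_j$. A trajectory has *at least $m$ turns* if the derivative of $r^2$ takes nonzero values of alternating sign at $m+1$ increasing times. We write $[u]_h=\min\{\max\{u,0\},h\}$.

### 2.1 Data distribution assumption

**Assumption 1.** *We have $x=\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite and $\xi$ is spherically symmetric, with $\xi\ne0$ almost surely and $\mathbb E\|\xi\|^2<\infty$.*

This assumption is in force throughout. We normalize $v^\top\Sigma v=1$ and put $\rho=(w^\top\Sigma w)^{1/2}$. Coordinates refer to an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$ and signs chosen so that $v_i\ge0$.

Let $X=\xi_1$, $\mu=\mathbb E|X|/2$ and $U=\rho|X|/2$. Let $\tilde{\mathbb E}$ denote expectation weighted by $|X|/\mathbb E|X|$. Define
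$$\Phi(\rho)=\frac{\mathbb E\ln(2\cosh U)}{\mu},\qquad c=\Phi'=\tilde{\mathbb E}\tanh U,\qquad \beta=\frac{\rho}{c},\qquad H=\Phi-\rho c .$$
The function $c$ is strictly concave and increases from $0$ to $1$. Hence $\beta$ is strictly increasing, with $\beta(0)=1/c'(0)$. Moreover,
$$H'=-\rho c'=-\tfrac12\beta\,(c^2)'.\tag{2}$$
Since $\mu H=\mathbb E[\ln(2\cosh U)-U\tanh U]$, the function $H$ decreases from $\Phi(0)$ to $0$.

### 2.2 Basic properties

Put $F=L/\mu$ and $g=-w^\top\nabla F$.

**Lemma 1.** *We have*
$$F=\Phi(\rho)-v^\top\Sigma w,\qquad -\nabla F=\Sigma(v-w/\beta),\qquad g=H(\rho)-F,\tag{3}$$
*and $\sqrt{\lambda_{\min}}\,(1-c)\le\|\nabla F\|\le2\sqrt{\lambda_{\max}}$.*

*Proof.* For $y=\pm1$, we have $\ln(1+e^{-yu})=\ln(2\cosh(u/2))-yu/2$. By symmetry, $w^\top x$ has the law of $\rho X$, and $\mathbb E[y(x)x]=2\mu\Sigma v$. This gives $F$, and differentiation gives the rest of (3). The gradient bounds follow from $\|\Sigma^{1/2}v\|=1$ and $\|\Sigma^{1/2}w/\beta\|=c$. ∎

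**Lemma 2.** *After an increasing change of time, the flow (1) satisfies*
$$\dot a=\Sigma(v-w/\beta),\qquad (r^2)^{\boldsymbol\cdot}=2Nb^{N-1}g,\qquad \dot F\le-b^{N-1}\|\dot a\|^2.\tag{4}$$
*At a zero of $g$,*
$$\dot g=b^{N-1}\big(\|\dot a\|^2-c'(\rho)\,w^\top\Sigma\dot a\big).\tag{5}$$
*Either $r$ is unbounded, or else $N\ge2$, $g<0$ at all times, and $r\to0$.*

*Proof.* Equation (1) gives $da/dt=-b^{N-1}\nabla L$. Thus $d(b^2)/dt=2\mu g\le2\ln2$, and the flow exists for all time. Take $\int\mu b^{N-1}dt$ as the new time. Then $\dot a=-\nabla F$ and
$$\dot w=b^{N-1}\big(I+(N-1)aa^\top/b^2\big)\dot a,$$
which give (4).

We have $\nabla g=\dot a-c'(\rho)\Sigma w$, and $\dot w=b^{N-1}\dot a$ when $g=0$. This proves (5).

If $r$ were bounded and $b^{N-1}$ bounded away from zero, Lemma 1 would make $-\dot F$ at least a positive constant. This contradicts $F>0$, and it settles the case $N=1$. Now let $N\ge2$. If $g\ge0$ at some time, then $F\le H(\rho)<\Phi(0)$ at that time. Since $F$ decreases and equals $\Phi(0)$ at the origin, $w$ stays away from $0$, so $r$ is unbounded. Otherwise $r$ decreases, and its limit must be $0$. ∎

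From now on, $t$ denotes the new time. Our statements are invariant under this change.

## 3 Warm-up: Logistic Regression Case

### 3.1 Total descent of the weight norm

**Theorem 1.** *Let $N=1$. For every covariance, target and initialization, and all $t_1\le t_3$,*
$$\int_{t_1}^{t_3}\Big(\frac{dr^2}{dt}\Big)_+dt\le r_3^2,\qquad \int_{t_1}^{\infty}\Big(\frac{dr^2}{dt}\Big)_-dt\le r_1^2 .$$
*In particular, $r_2^2\le r_1^2+r_3^2$ for $t_1\le t_2\le t_3$, and the norm never descends if $w(0)=0$. Neither integral bound holds with a constant smaller than $1$.*

**Remark 1.** The quantity $\mu H(\rho)$ is the mean entropy of the predicted label distribution. By (3), the norm ascends exactly when this entropy exceeds the loss. The proof uses this to compare $\beta$, which need not be monotone in time, with a monotone function of the loss.

### 3.2 Proof of Theorem 1

**Step 1.** Define
$$\hat\rho=H^{-1}\big(\min\{F,\Phi(0)\}\big),\qquad\hat\beta=\beta(\hat\rho).$$
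The loss decreases strictly, so $\hat\beta$ is continuous, nondecreasing, and $C^1$ except at one time at most. By (3),
$$g\ge0\ \Rightarrow\ \beta\le\hat\beta,\qquad\qquad g\le0\ \Rightarrow\ \beta\ge\hat\beta .$$

**Step 2.** Consider the locally absolutely continuous function
$$\Psi=\sum_i[w_i]_{\hat\beta v_i}^2,\qquad 0\le\Psi\le r^2 .$$
Call coordinate $i$ *free* if $0<w_i<\hat\beta v_i$. At almost every time, a free coordinate contributes $2w_i\dot w_i$ to $\dot\Psi$. Every other coordinate contributes a nonnegative amount, because $\hat\beta$ is nondecreasing. Recall that $\dot w_i=\lambda_i(v_i-w_i/\beta)$.

- If $g\le0$, then $\beta\ge\hat\beta$, so every free coordinate has $\dot w_i>0$. Hence $\dot\Psi\ge0$.
- If $g\ge0$, then $\beta\le\hat\beta$, so every non-free coordinate has $w_i\dot w_i\le0$. Hence $\dot\Psi\ge dr^2/dt$.

**Step 3.** We have shown that $\dot\Psi\ge(dr^2/dt)_+$ almost everywhere. Integration gives the first bound. The total descent on $[t_1,t_3]$ equals the total ascent plus $r_1^2-r_3^2$, which gives the second. Sharpness is proved in Section 5.1. ∎

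## 4 Deep Linear Networks

### 4.1 Main results for deep linear networks

All results in this section hold for every $N\ge1$. Define
$$M(\rho)=\frac{\rho\,c'(\rho)}{\sqrt{1-c(\rho)^2}},\qquad M_*=\sup_{\rho>0}M(\rho),\qquad \kappa^*=\frac{\sqrt{1+M_*^2}+1}{\sqrt{1+M_*^2}-1}.$$

**Theorem 2 (exact threshold).** *The number $\kappa^*$ depends only on the law of $X$, and $11<\kappa^*<\infty$.*

*(i) Suppose $\kappa\le\kappa^*$. For every target and initialization there is $T\in[0,\infty]$ such that $r$ decreases before $T$ and is nondecreasing afterwards. The case $T=\infty$ occurs only if $N\ge2$ and $w\to0$.*

*(ii) Suppose $\kappa>\kappa^*$. For a nonempty open set of pairs $(v,w(0))$, the norm ascends, then descends, and then ascends again.*

**Remark 2.** For Gaussian data, $c(\rho)=\int_0^\infty\operatorname{sech}^2(u)\,e^{-2u^2/\rho^2}du$ in every dimension. Numerical quadrature gives $M_*\approx0.471$ and $\kappa^*\approx20$. No proof uses these values.

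**Theorem 3 (number of turns).**

*(i) The number of turns is bounded by a constant depending only on $\kappa$, $N$ and the law of $X$.*

*(ii) For every $d$, $N$ and law of $\xi$, some choice of $\Sigma$, $v$ and $w(0)$ gives at least $2d-1$ turns.*

**Theorem 4 (size of turns).** *For every covariance, target and initialization, and all $t_1\le t_2\le t_3$,*
$$r_2^2\le r_1^2+5N\,r_3^2 .\tag{6}$$
*If $r_2\ge2r_1$, then $r_3\ge r_2/\sqrt{5N}$.*

*Conversely, fix any $d$ and any law of $\xi$. The coefficient $5N$ in (6) cannot be replaced by a number below $N$, and there are trajectories with $r_2>2r_1$ and $r_3<r_2\sqrt{(\ln4)/N}$.*

Extra turns can also be ruled out by the initialization.

**Proposition 1.** *Let $w(0)=\varphi(\Sigma)v$, where $\varphi$ is positive and strictly increasing. If $g>0$ initially, then $g>0$ at all times. In particular, the norm increases forever from $w(0)=-\varepsilon\nabla L(0)$ for all small $\varepsilon>0$.*

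**Comparison.** The single-turn pattern of [1] is the case $\kappa=1$ of Theorem 2(i), and part (ii) shows that our range of covariances cannot be enlarged. Theorem 4 provides a floor on the norm even where the pattern fails. Theorem 1 improves the self-contraction bound $r_2\le r_1+2r_3$ to $r_2\le(r_1^2+r_3^2)^{1/2}$.

The lower bounds are proved in Section 5. Theorem 3(i) and Proposition 1 are proved in Appendix A.

### 4.2 Technical lemmas for analyzing deep linear networks

**Lemma 3.** *Fix $\Sigma$ and $\rho>0$. There exist a target $v$ and a point $w$ with $w^\top\Sigma w=\rho^2$, $g=0$ and $\dot g<0$ if and only if*
$$M(\rho)\,\frac{\kappa-1}{2\sqrt\kappa}>1.$$
*If the left side is less than $1$, then $\dot g>0$ at every zero of $g$ with this value of $\rho$. Moreover, $M(\rho)\to0$ as $\rho\to0$ or $\rho\to\infty$, and $\sqrt{1+M_*^2}<1.2$.*

*Proof.* Let $u=\Sigma^{1/2}w/\rho$. The equation $g=0$ says that $u^\top\Sigma^{1/2}v=c$. Equivalently,
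$$\Sigma^{1/2}v=cu+\sqrt{1-c^2}\,n$$
for a unit vector $n\perp u$. Every orthonormal pair $(u,n)$ arises from some $(v,w)$. Since $\dot a=\sqrt{1-c^2}\,\Sigma^{1/2}n$, equation (5) becomes
$$\dot g=b^{N-1}(1-c^2)\big(n^\top\Sigma n-M(\rho)\,u^\top\Sigma n\big).$$

We now use Kantorovich's inequality. Let $A=n^\top\Sigma n$, and let $\lambda_\pm$ be the extreme eigenvalues, with unit eigenvectors $e_\pm$. From $(\lambda_+I-\Sigma)(\Sigma-\lambda_-I)\succeq0$ we get
$$\|\Sigma n\|^2\le(\lambda_++\lambda_-)A-\lambda_+\lambda_-\le\frac{(\kappa+1)^2}{4\kappa}A^2 .$$
Hence
$$u^\top\Sigma n\le\big(\|\Sigma n\|^2-A^2\big)^{1/2}\le\frac{\kappa-1}{2\sqrt\kappa}A.$$
Equality holds for $n\propto e_++\sqrt\kappa\,e_-$ and $u\propto\sqrt\kappa\,e_+-e_-$. This proves the first two claims.

Next, $\rho c'=\tilde{\mathbb E}[U\operatorname{sech}^2U]$ and $\tilde{\mathbb E}\operatorname{sech}^2U=1-\tilde{\mathbb E}\tanh^2U\le1-c^2$. By Cauchy–Schwarz,
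$$M(\rho)^2\le\tilde{\mathbb E}[U^2\operatorname{sech}^2U].$$
Dominated convergence gives the two limits. The maximum of $s^2\operatorname{sech}^2s$ is $s_0^2-1$, where $s_0\tanh s_0=1$. Finally, $s_0<1.2$ because $e^{2.4}>11$. ∎

**Lemma 4.** *Let $t_1<t_2\le t_3$. Suppose that $g(t_2)=g(t_3)=0$ and that $r\ge r_1>0$ on $[t_1,t_2]$. Then*
$$r_1(r_2-r_1)\le\tfrac54N\,r_3^2 .$$

*Proof.* **Step 1: a pointwise bound on $g$.** Put $z=w/\beta$. Then $\dot a=\Sigma(v-z)$ and $z^\top\Sigma z=c^2$. Let $z^\circ=z(t_3)$.

Since $H(\rho_3)=F_3\le F_2=H(\rho_2)$, we have $\rho_3\ge\rho_2$. Also $g(t_3)=0$ gives $v^\top\Sigma z^\circ=c_3^2$. Therefore
$$\beta_2\|z^\circ\|\le r_3,\qquad c_2^2\le c_3^2=\sum_i\lambda_i\big(v_i^2-(v_i-z_i^\circ)^2\big).\tag{7}$$
By (2) and the monotonicity of $\beta$, we have $H(\rho)-H(\rho_2)\le\frac{\beta_2}{2}(c_2^2-c^2)$ for every $\rho$. Thus
$$g\le\frac{\beta_2}{2}\big(c_2^2-z^\top\Sigma z\big)-(F-F_2).\tag{8}$$

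**Step 2: separating the coordinates.** Put $q=\beta_2/b_1^{N-1}$, and define
$$S=\{t\in[t_1,t_2]:\beta\le q\,b^{N-1}\},\qquad \sigma(t)=|S\cap[t_1,t]| .$$
On $[t_1,t_2]\setminus S$ we have $\beta>\beta_2$. There $H(\rho)<F_2\le F$, so $g<0$. By Fubini's theorem and (4),
$$\int_S(F-F_2)\,dt=\int_{t_1}^{t_2}\sigma\cdot(-\dot F)\,dt\ge\frac{\beta_2}{q}\int_S\sigma\sum_i\lambda_i^2(v_i-z_i)^2\,dt .$$
Let $k_i=\lambda_i\sigma/q$ and $K_i=k_i(t_2)$. Integrating (8) over $S$ and using (7) gives
$$\int_{t_1}^{t_2}g\,dt\le\frac{\beta_2q}{2}\sum_i\big(I_i-K_i(v_i-z_i^\circ)^2\big),\tag{9}$$
where
$$I_i=\int_S\big(v_i^2-z_i^2-2k_i(v_i-z_i)^2\big)\,dk_i .$$

**Step 3: two bounds on $I_i$.** Maximizing over $z_i$ shows that the integrand is at most $v_i^2/(1+2k_i)$. Hence $I_i\le\frac12v_i^2\ln(1+2K_i)$.

For the second bound we may assume $v_i>0$. Split $S$ into three sets.

- Where $a_i\le0$, we have $z_i\le0$, so the integrand is at most $v_i^2(1-2k_i)_+$. This set contributes at most $v_i^2/4$.
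- Where $a_i\ge qv_i$, the definition of $S$ gives $z_i\ge v_i$, so the integrand is nonpositive.
- Where $0<a_i<qv_i$, the integrand is at most $2v_i(v_i-z_i)$, and $(v_i-z_i)\,dk_i=\dot a_i\,dt/q$. At times outside $S$ with $0<a_i<qv_i$, we have $z_i<v_i$ and so $\dot a_i>0$. We may therefore add those times to the integral. The contribution is at most $\frac{2v_i}{q}\int_{t_1}^{t_2}\frac{d}{dt}[a_i]_{qv_i}\,dt\le2v_i^2$.

Thus $I_i\le\frac94v_i^2$.

**Step 4: comparison with a ridge problem.** For every $K\ge0$,
$$\min\Big\{\tfrac12\ln(1+2K),\ \tfrac94\Big\}\le\frac{5K}{2K+5}.$$
Indeed, for $K\ge22.5$ the right side is at least $9/4$. On $[0,22.5]$, the derivative of $\frac{5K}{2K+5}-\frac12\ln(1+2K)$ has the sign of $30K-4K^2$. This difference is therefore smallest at an endpoint, where it equals $0$ or $\frac94-\frac12\ln46>0$.

It follows that
$$I_i\le\frac{5K_i}{2K_i+5}\,v_i^2=\min_{s\in\mathbb R}\Big(\tfrac52s^2+K_i(v_i-s)^2\Big).$$
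Take $s=z_i^\circ$. Then (9) and (7) give
$$\int_{t_1}^{t_2}g\,dt\le\tfrac54\beta_2q\|z^\circ\|^2\le\frac{5\,r_3^2}{4\,b_1^{N-1}} .$$
By (4), the left side equals $\frac1N\int_{r_1}^{r_2}r^{1/N}dr$, which is at least $b_1(r_2-r_1)/N$. Since $b_1^N=r_1$, the lemma follows. ∎

### 4.3 Proof of Theorem 2

Lemma 3 gives $\kappa^*>2.2/0.2=11$, and $M_*>0$ gives $\kappa^*<\infty$. The inequality $\kappa\le\kappa^*$ is equivalent to $M_*(\kappa-1)/(2\sqrt\kappa)\le1$.

(i) By Lemma 3, $\dot g\ge0$ on $\{g=0,\ w\ne0\}$. On this set $\nabla g\ne0$, because $w^\top\nabla g=-\rho^2c'(\rho)$.

Nagumo's theorem [13] states that a locally Lipschitz flow preserves $\{g\ge0\}$ if $g$ is $C^1$ and satisfies $\nabla g\ne0$ and $\dot g\ge0$ on $\{g=0\}$. We apply it on $\mathbb R^d\setminus\{0\}$. A trajectory that has met $\{g\ge0,\ w\ne0\}$ has $F<\Phi(0)$ and never reaches $0$. If $N=1$ and the trajectory passes through $0$, then $g$ becomes positive immediately by (5).

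Hence $g\ge0$ from its first nonnegative time onwards. Lemma 2 covers the case in which there is no such time.

(ii) Lemma 3 supplies a target and a point with $g=0$ and $\dot g<0$. Start the flow slightly before this point. Then $g$ is initially positive and later negative, and both are open conditions. By Lemma 2 the norm is unbounded, so it ascends again. ∎

### 4.4 Proof of the upper bounds in Theorem 4

We may assume $r_2>\max\{r_1,r_3\}$. Move $t_2$ to a maximizer of $r$ on $[t_1,t_3]$. It is interior, so $g(t_2)=0$.

By Lemma 2 there is a time $t'>t_3$ with $r(t')>r_3$. Move $t_3$ to a minimizer of $r$ on $[t_2,t']$. It is interior too, so $g(t_3)=0$. These moves only strengthen the claims.

If $r_1\le r_2/2$, apply Lemma 4 from the last time before $t_2$ at which $r=r_2/2$. This gives $r_2^2\le5Nr_3^2$.

Otherwise, apply it from the last time before $t_2$ at which $r=r_1$. This gives
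$$r_2^2-r_1^2\le3r_1(r_2-r_1)\le\tfrac{15}{4}Nr_3^2 .\qquad∎$$

## 5 Extremal Examples

Both examples use one very weak direction of the data, which makes the logistic flow imitate a quadratic one.

**Lemma 5.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{d-1},0)$ with $\lambda_i>0$, and let $f\in\mathbb R^d$ have $f_d>0$. Let $\alpha$ be a nowhere vanishing solution, on a compact time interval, of*
$$\dot\alpha=f-\Lambda\omega,\qquad\omega=\|\alpha\|^{N-1}\alpha .\tag{10}$$
*For every law of $\xi$ there are instances $(\Sigma,v,w(0))$, indexed by $\varepsilon\to0$, such that after a linear change of time*
$$w/\varepsilon\to\omega,\qquad\beta(0)\,g/\varepsilon^2\to g_0:=\omega^\top(f-\Lambda\omega)$$
*uniformly on that interval.*

*Proof.* Complete $\Lambda$ to $\Sigma$ with the last eigenvalue $(\varepsilon f_d/\beta(0))^2$. Put $v_i=\varepsilon f_i/(\beta(0)\lambda_i)$ for $i<d$, and choose $v_d>0$ so that $v^\top\Sigma v=1$. Then $\Sigma\to\Lambda$ and $\beta(0)\Sigma v/\varepsilon\to f$.

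Substitute $a=\varepsilon^{1/N}\alpha$ in (4) and multiply time by $\varepsilon^{1-1/N}/\beta(0)$. The vector field becomes
$$\frac{\beta(0)}{\varepsilon}\Sigma v-\frac{\beta(0)}{\beta(\rho)}\Sigma\omega,\qquad\rho=O(\varepsilon).$$
It converges locally uniformly to the locally Lipschitz field in (10), so the solutions converge. ∎

### 5.1 Sharpness of Theorems 1 and 4

Fix $B>1$ and put $h=(B^2-B^{2-2N})^{1/2}$. In (10), take $\lambda_i=1$, $f=e_1+\delta e_d$ and $\alpha(0)=-he_d$. Only coordinates $1$ and $d$ move.

First let $\delta=0$. Then $\alpha_d=-h$ and $\dot\alpha_1=1-\omega_1$, where $\omega_1$ is an increasing function of $\alpha_1$. Hence $\alpha_1\to B^{1-N}$, $\omega_1\to1$ and $\|\omega\|\to B^N$.

Given a small $\eta>0$, choose $t_2$ large and then $\delta>0$ small, so that at time $t_2$
$$\big|\|\omega\|-B^N\big|<\eta,\qquad \omega_d<0,\qquad E:=(\omega_1-1)^2-2\delta\omega_d<\eta^2 .$$
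As in (4), $E$ is nonincreasing along (10). Hence $|\omega_1-1|<\eta$ from $t_2$ for as long as $\omega_d\le0$. Since $\dot\alpha_d=\delta$, the solution stays bounded and nonzero until $t_3=h/\delta$. At that time $\omega_d=0$, so $\big|\|\omega\|-1\big|<\eta$.

By Lemma 5, up to a common factor, the triple $(r_1,r_2,r_3)$ of a logistic flow can be made arbitrarily close to $(h^N,B^N,1)$. As $B$ varies, these limits trace out the curve
$$\Big(\frac{r_1}{r_2}\Big)^{2/N}+\Big(\frac{r_3}{r_2}\Big)^2=1,\qquad 0<\frac{r_1}{r_2}<1.\tag{11}$$

For $N=1$ this reads $r_2^2=r_1^2+r_3^2$, so both bounds of Theorem 1 are sharp. For general $N$, the ratio $(r_2^2-r_1^2)/r_3^2$ tends to $N$ as $r_1/r_2\to1$. At $r_1/r_2=1/2$ we get $(r_3/r_2)^2=1-4^{-1/N}<(\ln4)/N$, and this strict inequality persists for slightly smaller $r_1/r_2$. This completes the proof of Theorem 4. ∎

### 5.2 Proof of Theorem 3(ii)

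In (10), take $\lambda_i=f_i=R^{-i}$ and $\omega_i(0)=-1$ for $i<d$. Take $f_d=\delta/A$ and $\omega_d(0)=-A$. After a change of time,
$$\dot\omega=f-\Lambda\omega+(N-1)\,g_0\,\omega/\|\omega\|^2 .$$
Write $\omega_d=-A\chi$, so that $g_0=\sum_{i<d}\lambda_i\omega_i(1-\omega_i)-\delta\chi$. As $A\to\infty$, the system converges, locally uniformly on $\{\chi>0\}$, to $\dot\omega_i=\lambda_i(1-\omega_i)$ and $\dot\chi=0$. Hence on compact time intervals
$$t\,g_0(t)\to\sum_{i<d}\psi(\lambda_it)-\delta t,\qquad\psi(s)=2se^{-s}(1-2e^{-s}).$$

We have $\psi(1/2)<0<\psi(1)$, and $\psi$ vanishes at $0$ and $\infty$. For large $R$, the sum is therefore negative at $t=R^j/2$ and positive at $t=R^j$, for each $j=1,\dots,d-1$. Choose $\delta$ small enough to keep these signs. The limit is then negative again at some later time.

For large $A$, this gives $2d-1$ alternating signs of $g_0$, ending with a negative one. Lemma 5 transfers them to a logistic flow. By Lemma 2, its norm ascends once more, so it has at least $2d-1$ turns. ∎

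## 6 Conclusion

The descending-ascending pattern does not require spherical symmetry. It persists up to an exact condition number, which is the same at all depths. Beyond that threshold the norm can turn many times, but the size of the turns is bounded in terms of depth alone.

Two quantities remain undetermined. For $N\ge2$ we locate the best coefficient in (6) only between $N$ and $5N$, and we do not know whether the curve (11) is extremal. We also give no growth rate in $\kappa$ for the maximal number of turns.

## A Missing Proofs in Section 4

### A.1 Proof of Theorem 3(i)

Replacing $(\Sigma,v,w)$ by $(s\Sigma,v/\sqrt s,w/\sqrt s)$ only rescales time. We may therefore assume that the spectrum of $\Sigma$ lies in $[1,\kappa]$, so that $r\le\rho\le\sqrt\kappa\,r$. All constants below depend only on $\kappa$, $N$ and the law of $X$.

Call a zero of $g$ *falling* if $\dot g\le0$ there. A trajectory with $m$ turns has at least $\lfloor m/2\rfloor$ falling zeros. By (5) and Lemma 3, falling zeros have $\rho$ in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. Put one of them at time $0$. It suffices to bound the number that follow it.

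**Step 1: a bounded time window.** For $t\ge0$, equation (3) gives
$$\Phi(0)-\rho\le F\le H(\rho_-)<\Phi(0).$$
Hence $\rho$ and $b$ are bounded below by positive constants.

Put $R=\sqrt{1+5N}\,\rho_+$. While $r\le R$, Lemma 1 and (4) show that $-\dot F$ is at least a positive constant. Therefore $r$ exceeds $R$ before a constant time $T$. By (6), no falling zero occurs after that. Since $r(0)\le\rho_+<R$, equation (4) also gives $\max_{[0,T]}g\ge\delta$ for a constant $\delta>0$.

**Step 2: analytic continuation.** Since $\|\dot a\|\le2\sqrt\kappa$, both $b$ and $\rho$ stay in a fixed compact subset of $(0,\infty)$ during $[0,T]$. The function $c$ is holomorphic on $\operatorname{Re}\rho>0$, because $\tanh$ is bounded on each closed subsector of that half-plane.

Write $b=(a^\top a)^{1/2}$ and $\rho=(w^\top\Sigma w)^{1/2}$ with complex bilinear forms. Then $g$ and the vector field in (4) extend holomorphically, with constant bounds, to complex balls of constant radius around each $a(t)$. By Picard iteration, $t\mapsto g(t)$ extends holomorphically, with a constant bound, to a fixed connected neighborhood of $[0,T]$. None of these constants involves $d$.

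**Step 3: counting zeros.** By Montel's theorem, these functions form a normal family. By Step 1, no limit of the family vanishes identically. Hurwitz's theorem then gives a uniform bound on their numbers of zeros in $[0,T]$. ∎

### A.2 Proof of Proposition 1

Let $v^{(1)},\dots,v^{(k)}$ be the nonzero projections of $v$ onto the eigenspaces of $\Sigma$, with eigenvalues $\lambda_1<\dots<\lambda_k$. Put $\pi_j=\lambda_j\|v^{(j)}\|^2$ and $p=\beta/b^{N-1}$. Then $a=\sum_j\zeta_jv^{(j)}$, and after a change of time
$$\dot\zeta_j=\lambda_j(p-\zeta_j),\qquad\zeta_j>0 .$$
Define
$$m_j=\sum_{i\le j}\pi_i\zeta_i,\qquad\tau_j=\frac1{m_j}\sum_{i\le j}\pi_i\zeta_i^2 .$$
The sign of $g$ is that of $p-\tau_k$. Initially the $\zeta_j$ increase strictly with $j$, so
$$\zeta_{j+1}>\tau_j\quad(j<k),\qquad p>\tau_k .\tag{12}$$

Suppose that (12) first fails at time $t^*$. Since $\tau_{j+1}$ is a weighted average of $\tau_j$ and $\zeta_{j+1}$, we have $\tau_1\le\dots\le\tau_k\le p$ on $[0,t^*]$. Summation by parts gives
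$$D_j:=\sum_{i\le j}\lambda_i\pi_i\zeta_i(\tau_j-\zeta_i)=-\sum_{i<j}(\lambda_{i+1}-\lambda_i)\,m_i\,(\tau_j-\tau_i)\le0 .$$
Use $2\zeta_i-\tau_j\le\zeta_i^2/\tau_j$ and $(2\zeta_i-\tau_j)(\tau_j-\zeta_i)\le\zeta_i(\tau_j-\zeta_i)$. These give
$$m_j\dot\tau_j=\sum_{i\le j}\lambda_i\pi_i(2\zeta_i-\tau_j)\big((p-\tau_j)+(\tau_j-\zeta_i)\big)\le\lambda_jm_j(p-\tau_j)+D_j .$$
For $j<k$ it follows that $\dot\tau_j\le\lambda_{j+1}(p-\tau_j)$. Hence
$$\frac{d}{dt}(\zeta_{j+1}-\tau_j)\ge-\lambda_{j+1}(\zeta_{j+1}-\tau_j),$$
so the first inequalities in (12) are still strict at $t^*$.

Consequently $p=\tau_k$ and $g=0$ at $t^*$. At that time $w^\top\Sigma\dot a$ is a positive multiple of $D_k\le0$. Equation (5) gives $\dot g(t^*)>0$, which contradicts $g>0$ before $t^*$.

Finally, $-\nabla L(0)=\mu\Sigma v$, and $g(\varepsilon\mu\Sigma v)>0$ for small $\varepsilon>0$. This proves the last claim. ∎
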